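# The Modulus of Continuity of Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

L2 self-attention is Lipschitz on sequences of any fixed length $N$, but its Lipschitz constant diverges with $N$. Guarantees independent of $N$ have so far assumed bounded or light-tailed tokens. We determine how much regularity survives when the head dimension is fixed and both the length and the tokens are arbitrary. In the token-averaged $p$-norm, one layer has modulus of continuity $(2p+o(1))\,\epsilon\log(1/\epsilon)$. A Neural ODE built from such layers is Hölder continuous uniformly in $N$, with an explicit critical exponent, equal to $e^{-2T}$ at time $T$ for $p=1$ and unit weights. We construct a single ODE, with one head and constant weights, which shows that this exponent is optimal for every $p$ and $T$. In it, one token can displace a constant fraction of the others in time $\frac12\log\log N+O(1)$, which is also optimal. As an application, the mean-field dynamics are well posed for every initial law with a finite first moment.

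## 1 Introduction

A function has *modulus of continuity* $\omega$ if inputs at distance $\epsilon$ give outputs at distance at most $\omega(\epsilon)$. Lipschitz functions have $\omega(\epsilon)=K\epsilon$, and Hölder functions have $\omega(\epsilon)=K\epsilon^\alpha$. Between them lie the *log-Lipschitz* functions, with $\omega(\epsilon)=K\epsilon\log(1/\epsilon)$. A log-Lipschitz vector field still generates a unique flow, but that flow may become rougher over time.

Kim, Papamakarios and Mnih (2021) showed that dot-product self-attention is not Lipschitz. They introduced L2 self-attention with tied queries and keys, and bounded its Lipschitz constant by $O(\log N)$ in the $\infty$-norm and $O(\sqrt N\log N)$ in the $2$-norm. They also suggested it as the vector field of a Neural ODE (Chen et al., 2018). Grönwall's inequality then bounds the Lipschitz constant of the flow by $N^{O(T)}$. These guarantees hold for all inputs, but they become empty as $N\to\infty$.

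Later work removes the dependence on $N$ by restricting the inputs. For dot-product attention on a ball, Geshkovski et al. (2023) and Castin et al. (2024) give length-free bounds that are exponential in the squared radius. The estimates of Chen et al. (2026) also depend on the radius, and Cole et al. (2026) study sub-Gaussian data. Castin et al. (2025) prove well-posedness of the mean-field dynamics for compactly supported data, for several kinds of attention including untied L2 attention, and also treat Gaussian data. For the L2 kernel on unbounded inputs, the Wasserstein bound of Vuckovic et al. (2021) again grows with $N$.

We ask how far the guarantees of Kim et al. can be improved with no restriction on the inputs. Our contributions are as follows.

- We find the length-free modulus of continuity of L2 self-attention, including its leading constant.
- We prove that the associated Neural ODE is Hölder uniformly in $N$, and deduce that its mean-field version is well posed given only a first moment.
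- We construct a cascade of token clusters showing that the Hölder exponent cannot be improved for any $p$ or $T$.
- We determine, up to an additive constant, the time one token needs to influence a constant fraction of a sequence.

The model for these results is the two-dimensional Euler equation. There a log-Lipschitz estimate gives uniqueness (Yudovich, 1963), and an example of Bahouri and Chemin (1994) shows that the Hölder exponent of the flow does decay exponentially.

## 2 Modulus of Continuity of Maps on Sequences

We index tokens by a probability space $(\Omega,\mu)$, with expectation $\mathbb E$. For $X=(x_i)_{i\in\Omega}$ and $1\le p<\infty$, let
$$\|X\|_p=(\mathbb E|x_i|^p)^{1/p},$$
where $|\cdot|$ is the Euclidean norm. A *sequence of length $N$* is the case where $\mu$ is uniform on $N$ points. Then $\|\cdot\|_2$ is the Frobenius norm divided by $\sqrt N$, which gives the same Lipschitz constants as the $2$-norm of Kim et al.

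A *weighted sequence* has finite $\Omega$ and arbitrary positive masses, and we call its elements *groups*. Rational masses correspond to repeated tokens. By continuity in the masses, the suprema below are the same over weighted sequences as over ordinary sequences of all lengths.

For $Z=(z_i)$ in $\mathbb R^d$, put
$$r_{ij}=|z_i-z_j|,\qquad \nu_i=\int e^{-r_{ij}^2}\,d\mu(j),\qquad E_i[\phi_j]=\frac1{\nu_i}\int\phi_j\,e^{-r_{ij}^2}\,d\mu(j).$$
Thus $E_i$ averages with the attention weights of token $i$. The attention map, its *drift* and its *spread* are
$$f(Z)_i=E_i[z_j],\qquad v(Z)=f(Z)-Z,\qquad \rho(Z)_i=E_i[r_{ij}^2].$$
Note that $|v|\le\sqrt\rho$. Multihead L2 self-attention on tokens in $\mathbb R^D$ is
$$F(X)=\sum_{h=1}^H O_h\,f(Q_hX),\qquad Q_h\in\mathbb R^{d\times D},\quad O_h\in\mathbb R^{D\times d},$$
with matrices acting on each token. This is the L2-MHA of Kim et al., with $Q_h=d^{-1/4}(W^{Q,h})^\top$ and the remaining matrices collected in $O_h$. Their convention $D=dH$ can be met by padding with zero heads and unused coordinates.

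**Definition 2.1.** The length-free modulus $\omega_p(\epsilon)$ is the supremum of $\|f(X)-f(Y)\|_p$ over all $N$ and all sequences $X,Y$ of length $N$ in $\mathbb R^d$ with $\|X-Y\|_p\le\epsilon$.

Throughout, constants $C$ may depend on $d$ and $p$, but never on $\Omega$, $\mu$ or the tokens. The symbol $m_0$ denotes a sufficiently large absolute constant.

## 3 Modulus of Continuity of Self-Attention

Our first main result is the following.

**Theorem 3.1.** *For fixed $d\ge1$ and $1\le p<\infty$, as $\epsilon\to0$,*
$$\omega_p(\epsilon)=2p\,\epsilon\log(1/\epsilon)+O\big(\epsilon\sqrt{\log(1/\epsilon)}\big).$$
*The upper bound holds on every probability space.*

### 3.1 L2 self-attention is *not* Lipschitz uniformly in the length

Kim et al. make attention unstable through a query that sees a large variance, and Castin et al. (2024) use clusters of very different sizes. We combine the two devices. On the real line, place a *signal* group of mass $e^{-m}$ at $u$, and two *anchor* groups of equal mass $a\ge m^{-2}$ at $\pm R$, where $R^2=m-3\log m$.

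**Lemma 3.1.** *For $m\ge m_0$ and $0\le u\le1$, the drift of the signal is at least*
$$\frac{(2m-3\sqrt m)\,u}{1+2\sqrt m\,u}.$$

*Proof.* Since $e^{-R^2}=m^3e^{-m}$, the drift equals
$$\frac{R\tanh(2Ru)-u}{1+\kappa},\qquad \kappa=\frac{e^{u^2}}{2am^3\cosh(2Ru)}\le\frac2m.$$
As $\tanh x\ge x/(1+x)$ for $x\ge0$, the numerator is at least $(2R^2-2R-1)u/(1+2Ru)$. The claim follows for large $m$. ∎

*Proof of the lower bound in Theorem 3.1.* Work on a line in $\mathbb R^d$. Choose $m$ with $e^{-m/p}/m=\epsilon$, so that $m=p\log(1/\epsilon)-O(\log\log(1/\epsilon))$. Take $a=(1-e^{-m})/2$, and move the signal from $0$ to $1/m$. The input moves by $\epsilon$. The output of the signal moves from $0$ to at least $(2m-7\sqrt m)/m$. Hence $\omega_p(\epsilon)\ge(2m-7\sqrt m)\epsilon$. ∎

### 3.2 L2 self-attention *is* log-Lipschitz uniformly in the length

The proof of Kim et al. rests on the bound $\max_i\rho_i=O(\log N)$. We replace it by a bound on the distribution of $\rho_i$.

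**Definition 3.1.** A function $\rho\ge0$ on $\Omega$ is *tame* if
$$\mathbb E e^{\theta\rho}\le\Big(\frac4{3(1-\theta)}\Big)^{d/2}\quad\text{for all }0\le\theta<1.$$

By Jensen's inequality, an average of tame functions is tame.

**Lemma 3.2.** *For every $Z$, every $w\in\mathbb R^d$ and $0<\beta\le1$,*
$$\int\frac{e^{-\beta|z_i-w|^2}}{\nu_i}\,d\mu(i)\le\Big(\frac4{3\beta}\Big)^{d/2}.\tag{1}$$
*Consequently $\rho(Z)$ is tame.*

Distribution-free bounds of type (1) are classical in kernel regression (Devroye and Krzyżak, 1989) and have been used for flocking models (Karper et al., 2013). We give a short proof that tracks $\beta$.

*Proof.* Translate so that $w=0$. Let
$$\gamma(x)=(2/\pi)^{d/2}e^{-2|x|^2},\qquad \varphi(x)=\int\gamma(x-z_j)\,d\mu(j),\qquad \chi(x)=e^{-2\beta|x|^2/(4-\beta)}.$$
Gaussian integration gives $(\gamma*\varphi)(z_i)=\pi^{-d/2}\nu_i$ and $(\gamma*\chi)^2(z)=(1-\beta/4)^de^{-\beta|z|^2}$. By Cauchy–Schwarz,
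$$(\gamma*\chi)^2\le(\gamma*\varphi)\,\big(\gamma*(\chi^2/\varphi)\big).$$
Evaluate this at $z_i$, divide by $\nu_i$ and integrate over $i$. The left side of (1) is then at most
$$(1-\beta/4)^{-d}\,\pi^{-d/2}\int\chi^2=\big(\beta(1-\beta/4)\big)^{-d/2},$$
which proves (1). Finally, $e^{\theta\rho_i}\le E_i[e^{\theta r_{ij}^2}]$. Integrate over $i$, exchange the integrals, and use (1) with $\beta=1-\theta$ and $w=z_j$. ∎

**Proposition 3.1.** *Let $X,Y$ take values in $\mathbb R^d$ and let $g=\min(|X-Y|,1)$. There are a tame $\bar\rho$ and a function $\xi\ge0$ such that*
$$|v(X)-v(Y)|\le2\bar\rho g+\xi.$$
*Suppose $1\le q\le p$ and $\|g\|_q\le\epsilon\le1$, and put $L=\log(e/\epsilon)$. Then*
$$\|\bar\rho g\|_q\le\epsilon\,(qL+C\sqrt L),\qquad \|\xi\|_q\le C\epsilon\sqrt L.$$

*Summary of proof.* The term $2\bar\rho g$ comes from the covariance matrices on the diagonal of the Jacobian. Only a fraction of about $\epsilon^q$ of the tokens can have spread above $qL$. The other terms contain only the square root of the spread, and (1) controls how they add up across tokens. Appendix A gives the full proof.

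Taking $q=p$ and using $f(X)=X+v(X)$ gives the upper bound in Theorem 3.1.

## 4 Application: Self-Attention Flows

### 4.1 Hölder continuity of the flow

Consider the continuous-depth Transformer
$$\dot x_i=F_t(X)_i+b_t(x_i),\tag{2}$$
where $b_t$ represents the fully-connected block. The weights and $b_t$ are piecewise continuous in $t$. We assume that the operator norms $\|Q_h\|$ and $\|O_h\|$, as well as $\mathrm{Lip}(b_t)$ and $|b_t(0)|$, are at most some $K\ge1$. Constants may now also depend on $H$ and $K$. On a weighted sequence the drift is smooth and, by Lemma 3.2, bounded, so solutions are unique and global.

Define
$$\lambda(t)=\sum_h\|O_h(t)\|\,\|Q_h(t)\|,\qquad \Lambda=\int_0^T\lambda(t)\,dt,\qquad \Lambda_0=\min\Big\{\Lambda,\frac{p-1}{2p}\Big\},$$
and
$$\alpha_p(\Lambda)=\frac{e^{-2(\Lambda-\Lambda_0)}}{1+2p\Lambda_0}.$$
For example, $\alpha_1(\Lambda)=e^{-2\Lambda}$. For $p=2$ the exponent is $1/(1+4\Lambda)$ until $\Lambda=1/4$, and $\frac12e^{1/2-2\Lambda}$ afterwards.

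**Theorem 4.1.** *For every $0<\alpha<\alpha_p(\Lambda)$ there is $C=C(\alpha,p,d,H,K,T,\Lambda)$ such that any two solutions of (2) on a weighted sequence with $\|X(0)-Y(0)\|_p\le1$ satisfy*
$$\sup_{t\le T}\|X(t)-Y(t)\|_p\le C\,\|X(0)-Y(0)\|_p^{\alpha}.\tag{3}$$

The same argument limits the influence of a single token. Consider pairs of length-$N$ inputs that differ in one token only, by any amount. Let $T_N(\delta)$ be the infimum of the times at which, for some such pair, at least $\delta N$ tokens differ by at least $1/2$.

**Theorem 4.2.** *If $\lambda(t)\le1$ for all $t$, then $T_N(\delta)\ge\frac12\log\log N-C(\delta,d,H,K)$.*

Both theorems are proved in Appendix B.

### 4.2 Infinitely long sequences

**Corollary 4.1.** *On any probability space and for any $X(0)\in L^1$, the integral form of (2) has a unique solution in $C([0,T];L^1)$. Its law $\mu_t$ depends only on the initial law $\mu_0$. For $0<\alpha<\alpha_p(\Lambda)$ and initial laws with finite $p$th moments at Wasserstein distance $W_p(\mu_0,\mu_0')<1$,*
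$$W_p(\mu_T,\mu_T')\le C\,W_p(\mu_0,\mu_0')^\alpha.$$

*Proof.* By Lemma 3.2 and Theorem 3.1, the right side of (2) maps $L^1$ to itself with modulus $C\epsilon\log(e/\epsilon)$ for small $\epsilon$, uniformly in $t$. Since $\int_0^1d\epsilon/(\epsilon\log(e/\epsilon))=\infty$, Osgood's lemma gives uniqueness.

For existence, approximate $X(0)$ in $L^1$ by finitely valued functions of $X(0)$. These are weighted sequences, so their solutions are Cauchy in $C([0,T];L^1)$ by (3) with $p=1$. The limit solves (2), and its law depends only on $\mu_0$. For the last claim, approximate an optimal coupling in $L^p$, and apply (3) and Fatou's lemma. ∎

## 5 Tightness of the Bounds on the Flow

Take tokens $x=(u,y,c_1,c_2,c_3)\in\mathbb R^5$, one head with $d=2$, and a ReLU block:
$$Qx=(u,y),\qquad O(a,a')=(a,0,0,0,0),\qquad b(x)=\big(-u,\ (c_1)_++(c_2)_+,\ -c_3,\ c_3,\ 0\big).\tag{4}$$
Nothing here depends on $t$ or $N$, and $\lambda=1$.

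**Theorem 5.1.** *For the ODE given by (4), the following hold.*

*(a) For every $1\le p<\infty$, $T>0$ and $\alpha>\alpha_p(T)$, the ratio $\|X(T)-Y(T)\|_p/\|X(0)-Y(0)\|_p^\alpha$ is unbounded over pairs of sequences at initial distance at most $1$.*

*(b) There are absolute constants $\delta>0$ and $C$ such that $T_N(\delta)\le\frac12\log\log N+C$ for all large $N$.*

*Intuition for the proof.* A signal of mass $e^{-m}$ between two anchors amplifies its own displacement at rate about $2m$, until it saturates. It can then hand a small displacement to a slightly heavier signal, which amplifies it again. Lowering $m$ by $\Delta m$ costs time about $\Delta m/(2m)$, so $m$ decays like $e^{-2t}$.

### 5.1 Switching groups on and off

Give each group $i=1,2,\dots$ a time interval $I_i=[s_i,s_i']$, during which we call it *active*. In the *scheduled system*, inactive groups stay still. Active groups follow $\dot u_i=v(u)_i$, with the one-dimensional drift computed among the active groups alone.

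**Lemma 5.1.** *On any bounded time interval, the $u$-coordinates of (4) approximate the scheduled system arbitrarily well, for a suitable choice of the other four coordinates. The same choice serves for any two given initial values of $u$.*

*Proof.* For $S>0$, the last four equations are solved by
$$c_3=iS,\quad c_1=iS(s_i-t),\quad c_2=iS(t-s_i'),\quad y_i=\tfrac{iS}2\big((t-s_i')_+^2-(s_i-t)_+^2\big).$$
The remaining equation is
$$\dot u_i=\frac{\sum_j\mu_jw_{ij}e^{-(u_i-u_j)^2}(u_j-u_i)}{\sum_j\mu_jw_{ij}e^{-(u_i-u_j)^2}},\qquad w_{ij}(t)=e^{-(y_i-y_j)^2}.$$
We have $w_{ij}=1$ if $i=j$ or both groups are active. Otherwise $(y_i-y_j)/S$ is piecewise a polynomial in $t$ of degree exactly two, independent of $S$. In that case $w_{ij}\to0$ as $S\to\infty$, except at finitely many times.

The $u_i$ stay in their initial convex hull, where the right side is Lipschitz in $(u,w)$. Grönwall's inequality and dominated convergence finish the proof. ∎

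### 5.2 Amplifying and relaying a displacement

**Lemma 5.2 (amplifier).** *Let $m\ge m_0$. Activate only the signal and anchors of Section 3.1, with the signal starting at $u_0\in[m^4e^{-m},1]$. Then $u(t)\ge1$ for all $t\in[\tau,1]$, where*
$$\tau=\frac{\log(1/u_0)}{2m}+\frac3{\sqrt m}<1.$$

*Proof.* While the anchors are within distance $1$ of $\pm R$, their speed is at most
$$\frac{e^{-m}}a\sup_{r\ge0}re^{-r^2}+(2R+2)e^{-(2R-2)^2}\le m^2e^{-m}.$$
So up to time $1$ they move by at most $m^2e^{-m}$.

Let $P_j$ be the attention that the signal pays to anchor $j$, and let $\bar u$ be the signal's attention output. The derivative of its drift with respect to $u_j$ is $P_j\big(1-2(u_j-\bar u)(u_j-u)\big)$. For $u\in[0,1]$ this has absolute value at most $5mP_j$. Hence, for $u\in[u_0,1]$, the motion of the anchors changes the drift by at most $5m^3e^{-m}\le5u/m$. By Lemma 3.1,
$$\dot u\ge\frac{(2m-4\sqrt m)\,u}{1+2\sqrt m\,u}>0\qquad\text{for }u\in[u_0,1],\ t\le1.$$
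So $u$ reaches $1$ within time $(\log(1/u_0)+2\sqrt m)/(2m-4\sqrt m)\le\tau$. It cannot fall back below $1$ before time $1$. ∎

**Lemma 5.3 (relay).** *Let $m_0\le m\le m'\le3m/2$. Activate only a group of mass $e^{-m'}$ at $1$ and a group of mass $e^{-m}$ at $0$, for a time $\eta\in[m^{-1/2},1/2]$. Then the second group ends at a point $u_0$ with $e^{-(m'-m)}/m\le u_0<1$.*

*Proof.* The attention weights that the two groups give to each other sum to at most $1$. Their gap $r$ therefore satisfies $-r\le\dot r\le0$, and so stays in $[1/2,1]$. The second group gives the first a weight of at least $e^{-(m'-m)}/(2e)$. It thus advances by at least $\eta e^{-(m'-m)}/(4e)\ge e^{-(m'-m)}/m$. ∎

A *step* is a relay with $\eta=m^{-1/2}$, followed by an amplifier with fresh anchors that is stopped when the receiving signal reaches $1$. Lemma 5.2 applies because $e^{-m/2}/m\ge m^4e^{-m}$. A step passes a unit displacement from mass $e^{-m'}$ to mass $e^{-m}$ in time at most
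$$\frac{m'-m}{2m}+\frac5{\sqrt m}.\tag{5}$$

In a chain of steps, each signal receives, amplifies and sends consecutively. Every group is therefore active on a single interval, as Lemma 5.1 requires. Unused mass forms one further group, which stays inactive throughout. If all signals start at $0$, then under the same schedule they remain at $0$ by symmetry. We call this the *reference run*.

### 5.3 Proof of Theorem 5.1

**(a)** Here $\Lambda=T$. Choose $0\le t_1<1/2$, $t_2\ge0$ and a positive integer $n$ such that
$$t_1+t_2<T,\qquad \zeta:=1+\frac{2t_2}n\le\frac32,\qquad \alpha':=\frac{\zeta^{-n}}{1+2pt_1}<\alpha.$$
This is possible by taking $(t_1,t_2)$ close to $(\Lambda_0,T-\Lambda_0)$ and $n$ large.

For large $M$, take signals $k=0,\dots,n$ with $m_k=M\zeta^{-k}$, and give each two anchors of mass $m_k^{-2}$. Perturb the reference input by starting signal $0$ at $e^{-2t_1M}$. The two inputs are at distance
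$$\epsilon=e^{-M(1+2pt_1)/p}.$$
Amplify signal $0$ until it reaches $1$, and then perform $n$ steps. By Lemma 5.2 and (5), this takes time at most $t_1+t_2+o(1)<T$ as $M\to\infty$. Afterwards all groups are inactive.

At time $T$, signal $n$ is at $1$ in the perturbed run and at $0$ in the reference run. By Lemma 5.1, the corresponding solutions of (4) end at distance at least
$$\tfrac12e^{-m_n/p}=\tfrac12\epsilon^{\alpha'}.$$
Since $\alpha'<\alpha$ and $\epsilon\to0$, part (a) follows.

**(b)** Fix a large absolute constant $k_0$ and let $n=\lceil(\log N)^{1/4}\rceil$. For $k_0\le k\le n$, let signal $k$ consist of $\lceil Ne^{-k^4}\rceil$ tokens, and write its mass as $e^{-m_k}$. Signal $n$ is a single token. For $k<n$,
$$k^4-1\le m_k\le m_{k+1}\le(k+1)^4\le3m_k/2.$$
Give each signal $k<n$ two anchors of $\lceil Nm_k^{-2}\rceil$ tokens each. For large $k_0$ and $N$, this uses fewer than $N$ tokens in total.

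Perturb the reference input by starting signal $n$ at $1$, and perform steps down to signal $k_0$. By (5), the total time is at most
$$\sum_{k=k_0}^{n-1}\Big(\frac2k+O(k^{-2})\Big)=\frac12\log\log N+O(1).$$
Signal $k_0$ has then moved by $1$. Lemma 5.1 gives the claim with $\delta=e^{-k_0^4}$. ∎

Appendix C shows that the exponent remains optimal without the fully-connected block, if the attention weights may vary in time.

## 6 Conclusion and Discussion

The sequence length can be removed from the guarantees for L2 self-attention, and we have found the exact price. One layer loses a factor $(2p+o(1))\log(1/\epsilon)$. The flow is Hölder for every exponent below $\alpha_p(\Lambda)$, and in general for none above it. Neither the leading constant nor the exponent depends on the dimension.

The remaining constants do depend on $d$, and some dependence is necessary. Put mass $\delta=1/n$ at the origin, and spread the rest evenly over $n^2$ orthogonal vectors of length $\sqrt{\log n}$. Move the central group by a unit vector in a new direction. Every other token then gives it attention at least $1/(2e+1)$. So an input change of $\delta^{1/p}$ causes an output change bounded away from zero.

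Our results are worst-case and asymptotic. The cascade uses widely separated tokens, and we do not claim that it occurs in trained models. We leave open the endpoint $\alpha=\alpha_p(\Lambda)$, the case of masked attention, and the best exponent for constant weights with $b=0$.

# Appendix

## A Proof of Proposition 3.1

Define $(A_Zg)_i=E_i[(1+2r_{ij}^2)g_j]$, using the attention weights of $Z$.

**Lemma A.1.** *Let $\rho$ be any tame function and $Z$ any input. Suppose $0\le g\le1$, $1\le q\le p$ and $\|g\|_q\le\epsilon\le1$, and put $L=\log(e/\epsilon)$. Then*

*(a) $\|\rho g\|_q\le\epsilon(qL+C\sqrt L)$;*

*(b) $\|(1+\sqrt\rho)(g+A_Zg)\|_q\le C\epsilon\sqrt L$.*

*Proof.* (a) Put $\ell=qL+\sqrt L$ and $\theta=1-1/(2L)\ge1/2$. Since $x_+^q\le Ce^{\theta x}$ for all real $x$,
$$\mathbb E(\rho-\ell)_+^q\le Ce^{-\theta\ell}L^{d/2}\le Ce^{-qL}e^{-\sqrt L/2}L^{d/2}\le C\epsilon^q.$$
Now use $\rho g\le\ell g+(\rho-\ell)_+$.

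(b) By Jensen's inequality,
$$(A_Zg)_i^q\le E_i[(1+2r_{ij}^2)^qg_j^q]\le C\,E_i[e^{r_{ij}^2/2}g_j^q].$$
Integrating over $i$ and using (1) with $\beta=1/2$ gives $\|A_Zg\|_q\le C\epsilon$. So the set $\{\rho\le4qL\}$ contributes at most $C\epsilon\sqrt L$.

The complement has measure at most $Ce^{-2qL}\le C\epsilon^{2q}$. The function in (b) is at most $(1+\sqrt\rho)(2+2\rho(Z))$, whose $L^{2q}$ norm is at most $C$ by tameness. By Cauchy–Schwarz, the complement contributes at most $C\epsilon$. ∎

To prove the proposition, let $B=\{i:|x_i-y_i|>1\}$ and $\eta=(Y-X)1_{B^c}$. Then $|\eta|\le g$ and $1_B\le g$. We pass from $X$ to $X'=X+\eta$, and then from $X'$ to $Y$.

**Small moves.** Let $Z=Z_s=X+s\eta$ for $0\le s\le1$. The integrands $e^{-r_{ij}^2}$ and $(z_j-z_i)e^{-r_{ij}^2}$ have bounded derivatives in $s$, and $\nu_i>0$. We may therefore differentiate under the integral:
$$\frac{dv_i}{ds}=2\Sigma_i\eta_i-\eta_i+E_i[\eta_j]-2E_i\big[(z_j-z_i-v_i)\langle z_j-z_i,\eta_j\rangle\big].$$
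Here $\Sigma_i$ is the covariance of $z_j$ under $E_i$. Using $\|\Sigma_i\|\le\rho_i$, $|v_i|\le\sqrt{\rho_i}$ and $2r\le1+2r^2$, we obtain
$$|v(X')-v(X)|\le2\bar\rho g+\int_0^1\big(1+\sqrt{\rho(Z_s)}\big)(g+A_{Z_s}g)\,ds,\tag{6}$$
where $\bar\rho=\int_0^1\rho(Z_s)\,ds$ is tame.

**Large moves.** The inputs $X'$ and $Y$ agree outside $B$. Put $\sigma=\sqrt{\rho(X')}+\sqrt{\rho(Y)}$. We claim that
$$|v(X')-v(Y)|\le(1+2\sigma)(g+A_{X'}g+A_Yg).\tag{7}$$
Let $\pi_i'$ and $\pi_i$ be the total attention that $i$ pays to $B$ in $X'$ and $Y$ respectively. They are at most $(A_{X'}g)_i$ and $(A_Yg)_i$. The left side of (7) never exceeds $\sigma$, so (7) holds if $i\in B$ or $\pi_i+\pi_i'>1/2$.

Otherwise, consider the conditional mean $\bar v_i=E_i[z_j-z_i\mid j\notin B]$. It is the same for both inputs, and $|\bar v_i|\le2\sigma_i$. We have
$$v(Y)_i=(1-\pi_i)\bar v_i+E_i[(y_j-y_i)1_B(j)],$$
and the last term has norm at most $(A_Yg)_i$. The same decomposition holds for $X'$, and subtracting the two proves (7).

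Let $\xi$ be the sum of the integral in (6) and the right side of (7). Lemma A.1 and Minkowski's inequality give both bounds of the proposition. ∎

## B Proofs of Theorems 4.1 and 4.2

### B.1 A differential inequality

Let $\Delta=X-Y$ and $g=\min(|\Delta|,1)$. We may assume $\Delta(0)\ne0$, so that $\Delta(t)\ne0$ at all times. From (2),
$$|\dot\Delta|\le C|\Delta|+\sum_h\|O_h\|\,|v(Q_hX)-v(Q_hY)|.\tag{8}$$
Apply Proposition 3.1 to each head. The function $g_h=\min(|Q_h\Delta|,1)$ is at most $Kg$ everywhere, and at most $\|Q_h\|g$ where $|\Delta|<1$. Where $|\Delta|\ge1$, we have $\dot g=0$ at almost every time. Hence, for almost every $t$ and all $1\le q\le p$,
$$\dot g\le2\lambda\bar\rho g+\xi,\qquad \|\xi\|_q\le CG\sqrt L,\qquad\text{where } G=\|g\|_q,\ L=\log(e/G).\tag{9}$$
Here $\bar\rho$ is a weighted average over the heads, and so is tame.

For fixed $q$, Hölder's inequality and Lemma A.1(a) give $\dot G\le G(2q\lambda L+C\sqrt L)$. Equivalently,
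$$\frac d{dt}\sqrt L\ge-q\lambda\sqrt L-C.\tag{10}$$
The constants so far do not depend on $T$.

*Proof of Theorem 4.2.* Take $q=1$. Then $G(0)\le1/N$, and (10) gives $\sqrt{L(t)}+C\ge e^{-t}\sqrt{\log N}$. If $\delta N$ tokens differ by at least $1/2$ at time $t$, then $L(t)\le\log(2e/\delta)$. Solving for $t$ proves the theorem. ∎

### B.2 Proof of Theorem 4.1

We let the exponent $q$ vary with time, as in Gross (1975). A related loss of integrability occurs for vector fields with exponentially integrable gradient (Bruè and Nguyen, 2021).

Fix $0<\theta<1$, and choose $t_*\le T$ with $\int_0^{t_*}\lambda=\theta\Lambda_0$. Constants may now depend on $\theta$ and $T$.

**Up to time $t_*$.** Define $q(t)$ by
$$\frac1{q(t)}=\frac1p+\frac2\theta\int_0^t\lambda.$$
It decreases from $p$ to $q_*=p/(1+2p\Lambda_0)\ge1$. Let $G=\|g\|_{q(t)}$ and $w=g^q/G^q$, so that $\mathbb Ew=1$. Differentiating and using (9),
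$$\frac d{dt}\log G=\frac{\dot q}{q^2}\,\mathbb E[w\log w]+\frac{\mathbb E[g^{q-1}\dot g]}{G^q}\le-\frac{2\lambda}\theta\,\mathbb E[w\log w]+2\lambda\,\mathbb E[w\bar\rho]+C\sqrt L.$$
Jensen's inequality gives
$$\theta\,\mathbb E[w\bar\rho]\le\mathbb E[w\log w]+\log\mathbb Ee^{\theta\bar\rho}.$$
The entropy terms cancel, leaving $-\dot L\le C\sqrt L$. Thus $\sqrt{L(t_*)}\ge\sqrt{L(0)}-C$.

**After time $t_*$.** Keep $q=q_*$ fixed. By (10),
$$\sqrt{L(T)}\ge\kappa\sqrt{L(0)}-C,\qquad \kappa=e^{-q_*(\Lambda-\theta\Lambda_0)}.$$
Write $\epsilon=\|\Delta(0)\|_p$. Since $L(0)\ge\log(1/\epsilon)$, it follows that
$$\|g(T)\|_{q_*}\le C\epsilon^{\theta\kappa^2}.$$

**Return to the $p$-norm.** Insert $|v|\le\sqrt\rho$ in (8) and apply Grönwall's inequality to each token. This gives $|\Delta(T)|\le C|\Delta(0)|+W$, where
$$W=1+C\int_0^T\sum_h\Big(\sqrt{\rho(Q_hX)}+\sqrt{\rho(Q_hY)}\Big)\,dt.$$
Every moment of $W$ is bounded, by tameness. Treating the cases $g(T)<1$ and $g(T)=1$ separately, we get $|\Delta(T)|\le C|\Delta(0)|+Wg(T)$.

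Fix $p'>p$. Hölder's inequality and $g\le1$ give
$$\|\Delta(T)\|_p\le C\epsilon+C\|g(T)\|_{p'}\le C\epsilon+C\|g(T)\|_{q_*}^{q_*/p'}\le C\epsilon^{\theta\kappa^2q_*/p'}.$$
Either $\Lambda=\Lambda_0$ or $q_*=1$. In both cases the exponent tends to $\alpha_p(\Lambda)$ as $\theta\uparrow1$ and $p'\downarrow p$. This proves (3) at time $T$.

Inequalities (8) and (9) remain true if both trajectories are frozen at an earlier time. The same bound therefore holds for every $t\le T$. ∎

## C The Case without a Fully-Connected Block

**Proposition C.1.** *For every $1\le p<\infty$, $T>0$ and $\alpha>\alpha_p(T)$, there is an ODE (2) with $b=0$, $H=1$, $d=2$ and $\lambda\equiv1$ for which (3) fails for every constant $C$.*

*Proof.* We first make the schedule in the proof of Theorem 5.1(a) independent of $M$. Give the first amplifier a slot of length $t_1+\eta$, leaving it idle if $t_1=0$. Give each relay a slot of length $\eta$, and each later amplifier a slot of length $t_2/n+\eta$. For a small fixed $\eta$, these slots have length at most $1$ and end before $T$. Add a final idle slot.

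For large $M$, Lemmas 5.2 and 5.3 show that each amplifier brings its signal to at least $1$. As the common mass of its anchors tends to $0$, the signal's final position tends to its starting point, which is below $1$. By continuity, we may lower the anchor masses, one amplifier at a time, so that each signal ends its amplifier slot exactly at $1$.

Now use tokens $(u,y_1,\dots,y_{2n+2})$, with one coordinate $y_l$ for each slot. Set $y_l=0$ for the groups active in slot $l$, and $y_l=iS$ for every other group $i$. During slot $l$, take
$$Q_tx=e^{-t}(u,y_l),\qquad O_t(a,a')=e^t(a,0,\dots,0).$$
These weights do not depend on $M$, and $\lambda\equiv1$. The variables $\tilde u_i=e^{-t}u_i$ satisfy $\dot{\tilde u}_i=E_i[\tilde u_j]-\tilde u_i$. As in Lemma 5.1, they converge to the scheduled system when $S\to\infty$. The input distance is again $\epsilon$, and the output distance is at least $\frac12\epsilon^{\alpha'}$ with $\alpha'<\alpha$. ∎
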